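# Doubly symmetric distributions that are infinitely divisible

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jones and Arnold [7] showed that the distributions which are both log-symmetric and R-symmetric are indexed by an essentially arbitrary function. We ask how far such a distribution can depart from the lognormal while sharing its infinite divisibility. Its density must then be analytic and zero-free in the right half-plane. If $\sigma^2$ is the log-variance of the lognormal with the same centres of symmetry, the largest possible total variation distance from that lognormal is $\exp\{-(\pi^2/2+o(1))/\sigma^2\}$ as $\sigma\to0$. We also show that the Stieltjes perturbation of the lognormal with amplitude $\epsilon$ is infinitely divisible only if $|\epsilon|\le 1/\cosh(\pi^2/\sigma^2)$, and that this condition is sufficient for all small enough $\sigma$.

**AMS subject classifications:** Primary 60E07; secondary 62E10, 44A60.

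**Keywords and phrases:** double symmetry, infinite divisibility, lognormal distribution, Stieltjes class.

## 1. Introduction

Suppose that $Y>0$ has density $f$. Following [7], call $f$ *doubly symmetric* (DS) if, for some $\delta>\theta>0$,
$$y^2f(\delta y)=f(\delta/y),\qquad f(\theta y)=f(\theta/y),\qquad y>0. \tag{1}$$
The first identity is log-symmetry and the second is R-symmetry. We scale so that $\delta=1$ and write $s=\sigma^2=\log(\delta/\theta)$. The lognormal solution of (1) is $f_0(y)=\varphi(\log y)/y$, where $\varphi$ is the $N(0,s)$ density.

Building on Pakes [8], Jones and Arnold found all solutions of (1) and showed how to make them continuous, differentiable or unimodal. Their piecewise power examples differ visibly from $f_0$, whereas they could see no difference between $f_0$ and the Askey/Berg densities.

This note determines how far their construction can be taken if infinite divisibility (ID) is also required. Thorin [10] proved that $f_0$ is ID. So are the Askey/Berg densities, by Bondesson's theory of hyperbolically complete monotonicity [3]; see also Berg [2] on ID solutions of indeterminate moment problems. The existence of non-lognormal ID examples is therefore not new. Our contribution is a restriction on *all* ID examples, together with a construction showing that it is sharp on the exponential scale. As $s\to0$, distances from $f_0$ are $\exp\{-(c+o(1))/s\}$, with the following constants.

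| Distributions | $c$ |
|---|---|
| Askey/Berg | $2\pi^2$ |
| Farthest that are DS and ID and have lognormal moments | $\pi^2$ |
| Farthest that are DS and ID | $\pi^2/2$ |

The last two rows can differ because, contrary to an assertion in [7], double symmetry forces only the *even* moments to be lognormal.

Section 2 gives a necessary condition for ID, valid for all $s$, and a sufficient condition, valid for small $s$. In Section 3 the two conditions coincide for two families, one of them the class of Stieltjes [9] and Heyde [6]. The last two rows of the table are proved in Section 4.

## 2. Main results

Put $f(y)\propto f_0(y)m(\log y)$. Then (1) says that $m$ is symmetric about both $0$ and $-s$, that is, even and $2s$-periodic. Evenness is not needed in this section. So let $\mathcal P_s$ consist of the densities
$$f(y)\propto f_0(y)\,m(\log y),\qquad m\ge0,\quad m(w+2s)=m(w),\quad \frac1{2s}\int_0^{2s}m=1 .$$
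Write $S=\{w:|\operatorname{Im}w|<\pi/2\}$ and $q(v)=e^v-1-v$. Positive constants $c,C$ and all $o(1)$ terms are uniform in $m$, and the constants do not depend on $s$.

### 2.1. A necessary condition

**Theorem 1.** *Let $s>0$ and let $f\in\mathcal P_s$ be ID. Then $m$ agrees almost everywhere with a function that is analytic and zero-free in $S$. Moreover, for each $0<r<\pi/2$ there are $C_r,s_r>0$ such that, if $s\le s_r$,*
$$|\log m(w)|\le C_r/s\qquad\text{for }|\operatorname{Im}w|\le r. \tag{2}$$

We use the Post–Widder approximations [11] to the density $p$ of $\log Y$. For even $n\ge2$, $z\in S$ and $\lambda=ne^{-z}$, these are
$$F_n(z)=\frac{\lambda^n}{\Gamma(n)}E(Y^ne^{-\lambda Y})=c_n\int e^{-nq(w-z)}p(w)\,dw,$$
where $c_n=n^ne^{-n}/\Gamma(n)\in[\frac12,\sqrt n\,]$. On the real line $F_n\to p$ in $L^1$, since the kernel is an approximate identity.

Periodicity of $m$ gives
$$E(Y^ne^{-\lambda Y})=e^{n^2s/2}E\exp(-\lambda e^{ns}Y).$$
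An ID Laplace transform has no zeros in $\operatorname{Re}\lambda>0$. Hence $F_n=e^{h_n}$, with $h_n$ analytic in $S$ and real on $\mathbb R$. Since $\operatorname{Re}q(x+iy)\ge\log\cos y$,
$$\operatorname{Re}h_n(z)/n\le1-\log\cos(\operatorname{Im}z). \tag{3}$$
Analytic functions whose real parts obey this bound, and which are uniformly bounded at one point, are locally uniformly bounded in $S$ (Borel–Carathéodory).

The map $\tanh(z/2)$ takes $S$ onto the unit disc. Let $K_\rho=\{z\in S:|\tanh(z/2)|\le\rho\}$.

**Lemma 1.** *For each $0<\rho<1$ there is $\eta\in(0,\frac12)$, depending only on $\rho$, with the following property. If $N$ is even, $1\le M\le\eta N$ and $|h_N|\le M$ on $K_\rho$, then $|h_n|\le2M$ on $K_\rho$ for all even $n\ge N$.*

*Proof.* Constants here depend only on $\rho$. The operator $1-n^{-1}\lambda\,d/d\lambda$ raises $n$ by one in $\lambda^nE(Y^ne^{-\lambda Y})/\Gamma(n)$. Applying this twice, with $t=\log(1+2/n)$, gives
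$$F_{n+2}(z)=F_n(z-t)\left\{1+\Big(\frac1n+\frac1{n+1}\Big)h_n'+\frac{h_n''+h_n'^2}{n(n+1)}\right\}, \tag{4}$$
the derivatives being evaluated at $z-t$.

Suppose that $|h_n|\le2M$ on $K_\rho$, and fix $\rho'\in(\rho,1)$. By (3), $|h_n|\le Cn$ on $K_{\rho'}$. The three circles theorem and Cauchy's estimates give
$$|h_n'|+|h_n''|\le CH,\qquad H=M^{3/4}n^{1/4},$$
on a fixed neighbourhood of $K_\rho$. Here $H\ge1$, $H/n\le\eta^{3/4}$ and $t\le2\eta$. For small $\eta$ we may therefore take logarithms in (4) and expand. The terms linear in $h_n'$ cancel up to $O(H/n^2)$, leaving
$$|h_{n+2}-h_n|\le CH^2/n^2=C(M/n)^{3/2}\quad\text{on }K_\rho .$$
These bounds sum over $n\ge N$ to at most $C\eta^{1/2}M$. This is at most $M$ for small $\eta$, which closes the induction. □

*Proof of Theorem 1.* For real $x$ and $0<\xi\le1$,
$$\tfrac12e^{-n\xi^2}P(|\log Y-x|\le\xi)\le F_n(x)\le\sqrt n. \tag{5}$$
Thus $h_n/n\to0$ on the support of $p$, a set with accumulation points. By (3) and Vitali's theorem, $h_n/n\to0$ locally uniformly in $S$.

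Lemma 1, with $N$ large and $M=\eta N$, now shows that $(h_n)$ is bounded on each $K_\rho$. A subsequence converges to a function $h$ analytic in $S$, and $p=e^h$ almost everywhere. The first assertion follows, with
$$\log m(w)=h(w)+\frac{w^2}{2s}+\log Z,\qquad Z=\int e^{-x^2/(2s)}m(x)\,dx. \tag{6}$$

Now let $s\le\frac12$. Since $m$ integrates to $2s$ over each period, $s\le Z\le C$, and $P(|\log Y-x|\le s)\ge e^{-C/s}$ for $|x|\le1$. Choose $\rho$ so that $K_\rho$ contains the rectangle $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le r$.

By compactness and the identity theorem, there is $\eta'>0$ such that any analytic function obeying the bound (3), and of modulus at most $\eta'$ on $[-1,1]$, has modulus at most $\eta$ on $K_\rho$. Take an even $N\in[A/s,2A/s]$. From (5) with $\xi=s$,
$$|h_N|/N\le s^2+C/A+(\log N)/N\quad\text{on }[-1,1].$$
This is at most $\eta'$ when $A=A(r)$ is large and $s$ is small. Lemma 1 then gives $|h|\le4\eta A/s$ on $K_\rho$. Now (2) follows from (6) and periodicity. □

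### 2.2. A sufficient condition

**Theorem 2.** *There is an absolute constant $s_0>0$ with the following property. If $s\le s_0$, $f\in\mathcal P_s$, and $m$ extends analytically to $S$ with $|m-1|\le1$ there, then $f$ is ID.*

*Proof.* We show that the change in the Lévy density is no larger than the lognormal Lévy density itself. Throughout, $s$ is small and limits are taken as $s\to0$.

The $j$th Fourier coefficient of $m-1$ has modulus at most $e^{-\pi^2|j|/(2s)}$, and vanishes for $j=0$. So $|m-1|\le3e^{-\pi^2/(2s)}$ on $\mathbb R$. By the three lines theorem,
$$|m(w)-1|\le e^{-(\pi/s-1)d},\qquad d=\pi/2-|\operatorname{Im}w|. \tag{7}$$

Up to a constant, the Laplace transform of $Y/s$ is
$$L(\tau)=\int\exp(-\tau e^w/s)\,\varphi(w)m(w)\,dw.$$
Let $L_0$ correspond to $m\equiv1$, and put $R=L/L_0$. For $\operatorname{Im}\tau\ge0$ and any real $w_*$, we can continue $L$ by integrating along the path
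$$(-\infty,w_*]\quad\text{followed by}\quad w=w_*+\log(1-it),\quad t\ge0. \tag{8}$$
With conjugation, this makes $L$ analytic off $(-\infty,0]$ and continuous up to each side of that cut. Values on the cut will be taken from above. We write $\log(1-it)=\ell-i\beta$, so that $\ell=-\log\cos\beta\ge\beta^2/2$.

*Step 1: the lognormal.* Thorin's theorem [10, 3] states that
$$\log L_0(\tau)=-\int_0^\infty\log(1+\tau/u)\,dU(u)$$
for a nondecreasing $U$ with $U(0+)=0$. Consequently
$$-\frac{L_0'(\tau)}{L_0(\tau)}=\int_0^\infty\frac{dU(u)}{\tau+u}=\int_0^\infty xe^{-\tau x}\nu_0(x)\,dx,\qquad \nu_0(x)=\int_0^\infty e^{-ux}U(u)\,du, \tag{9}$$
for $\tau>0$. Also $\arg L_0(-u)=-\pi U(u)$ at continuity points of $U$.

We use the saddle point form of the transform, as in [1]. Let $\tau=We^W$, where $W=a+ib$ is the principal branch of Lambert's function, and put $\Phi=W+W^2/2$. If $a>0$ and $|b|<\pi/2$, then
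$$L(\tau)=\frac{e^{-\Phi/s}}{\sqrt{2\pi s}}\int e^{-\Psi_W(v)}m(v-W)\,dv,\qquad \Psi_W(v)=\frac{Wq(v)+v^2/2}{s}. \tag{10}$$
This is a substitution for real $W$, and extends by analyticity. By Laplace's method,
$$I(W):=\int e^{-\Psi_W(v)}dv\sim\{2\pi s/(1+W)\}^{1/2}$$
uniformly on compact subsets of $a>0$.

Let $V$ have density $e^{-\Psi_a}/I(a)$. Convexity and integration by parts give $E\Psi_a(V)\le E\{V\Psi_a'(V)\}=1$. Hence $Eq(V)\le s/a$, and
$$|I(W)|/I(a)=|Ee^{-ibq(V)/s}|\ge1-2/a. \tag{11}$$
Similarly, $E\Psi_a'(V)=0$ gives $Ee^V=1+Eq(V)/(1+a)$. For $\tau>0$ it follows that
$$W(\tau)\le s\int_0^\infty\frac{\tau\,dU(u)}{\tau+u}=aEe^V\le W(\tau)+s. \tag{12}$$

We need two consequences. First, (12) makes $sL_0'/L_0$ locally bounded off the cut. By (10) and Vitali's theorem, $s\log L_0\to-\Phi$ locally uniformly there. Thorin's formula gives $|L_0(\tau)|\ge|L_0(\tau+it)|$ when $\operatorname{Im}\tau\ge0$ and $t>0$. Taking $t$ arbitrarily small yields
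$$|L_0(\tau)|\ge\exp\{-(\operatorname{Re}\Phi+o(1))/s\}, \tag{13}$$
uniformly on bounded subsets of the closed upper half-plane.

Second,
$$U(u)\ge(c/s)\log(2+u),\qquad u\ge0.4. \tag{14}$$
Indeed, (12) gives $sU(u)\le C\log(2+u)$. Using (12) again at $\tau=\sqrt u$,
$$W(\sqrt u)\le sU(u)+Cu^{-1/2}\log(2+u).$$
This proves (14) for $u$ above an absolute constant. It remains to see that $\liminf sU(0.4)>0$. Otherwise the limit $W(\tau)/\tau$ of $s\int dU(u)/(\tau+u)$ would extend analytically to $|\tau|<0.4$. This is impossible, since $W$ has a branch point at $-1/e$.

*Step 2: a zero-free domain.* Let
$$\Omega=\{a+ib:|b|<\pi/2,\ a>-b\cot2b\}\setminus(-\tfrac12,0].$$
The principal branch of Lambert's function maps $\mathbb C\setminus(-\infty,0]$ conformally onto $2\Omega$, which contains $\Omega$ [4]. So $z=W^{1/2}e^W$ maps $\Omega$ conformally onto $\operatorname{Re}z>0$, while $\tau=We^W$ maps it conformally onto a domain $D\supset(0,\infty)$.

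The upper boundary of $D$ consists of $[-u_1,0]$, where $u_1=\frac12e^{-1/2}$, and the curve $\Gamma$ given by $W=b(i-\cot2b)$, $0<b<\pi/2$. Along $\Gamma$, $a$ increases from $-\frac12$ to $\infty$ and vanishes at $b=\pi/4$. Also
$$-\operatorname{Re}\tau=\frac{be^a}{2\sin b} \tag{15}$$
increases from $u_1$ to $\infty$.

On the part of $\overline\Omega$ with $a\le0$ we have $\operatorname{Re}\Phi\le0$. There also $-\operatorname{Re}\tau\le\pi/(4\sqrt2)<0.56$, by (15) and the maximum principle. Fix a small $a_0>0$ such that $\operatorname{Re}\Phi\le0.01$ and $-\operatorname{Re}\tau\le0.57$ on the part with $a\le a_0$.

For such $\tau$ with $\operatorname{Im}\tau\ge0$, estimate $L-L_0$ along (8) with $w_*=1$. On the whole path $|\exp(-\tau e^w/s)|\le e^{0.57e/s}$. On its real part $|m-1|\le Ce^{-2/s}$. On the rest, $d\ge\cos\beta=e^{-\ell}$ in (7), so
$$|\varphi(w)\{m(w)-1\}|\le Cs^{-1/2}e^{-G/s},\qquad G=\tfrac12(1+\ell^2)+e^{1-\ell}\ge\max(2,\ell^2/2).$$
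Since $|dw|=dt/\sqrt{1+t^2}$, we obtain $|L-L_0|\le Cs^{-1/2}e^{(0.57e-2)/s}$. As $0.57e-2<-0.45$, (13) gives
$$|R-1|\le e^{-0.4/s}\qquad(W\in\overline\Omega,\ a\le a_0). \tag{16}$$

Next let $a\ge a_0$ and $d=\pi/2-|b|$. If $d\le\pi/8$, then $a\ge|b|\cot2d\ge1/(3d)$. Thus in all cases $d\ge1/\{3\max(a,1)\}$. By (7) and (10),
$$|R-1|\le e^{-(\pi/s-1)d}\,I(a)/|I(W)|.$$
Use Laplace's method for $a\le4$ and (11) for $a\ge4$. Together with (16), this gives
$$|R-1|\le e^{-1/\max(a,4)}<1\qquad(W\in\overline\Omega). \tag{17}$$
So $\log R$ is analytic in $D$, with $|\arg R|<\pi/2$, and is $O(\log a)$ as $a\to\infty$.

*Step 3: the cut.* For $0<u\le u_1$, take $w_*$ in (8) to be the larger root of $we^{-w}=u$. Then $w_*>3/2$. The real part of the path does not contribute to $\operatorname{Im}L(-u)$, so
$$\operatorname{Im}L(-u)=-\frac{e^{(w_*-w_*^2/2)/s}}{2\sqrt{2\pi s}}\int_{-\infty}^\infty e^{-Q(t)/s}\,m\{w_*+\log(1-it)\}\frac{dt}{1-it},$$
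where $Q(t)=w_*\{\log(1-it)+it\}+\frac12\log^2(1-it)$.

Near zero, $Q(t)=(w_*-1)\{t^2/2+O(|t|^3)\}$, and everywhere $\operatorname{Re}Q\ge(w_*-1)\ell$. Put $\kappa=(w_*-1)/s\ge1/(2s)$ and $t=x/\sqrt\kappa$. The integrand is then bounded by
$$2(1+x^2/\kappa)^{-\kappa/2}\le2(1+x^2/2)^{-1}.$$
By (7), it tends to $e^{-x^2/2}$ uniformly in $u$. Therefore, uniformly for $0<u\le u_1$,
$$\operatorname{Im}L(-u)\sim\operatorname{Im}L_0(-u)\sim-\tfrac12(w_*-1)^{-1/2}e^{(w_*-w_*^2/2)/s}. \tag{18}$$
By (16) and (18), at $\tau=-u$,
$$|\operatorname{Im}R|\le\frac{|\operatorname{Im}(L-L_0)|+|R-1|\,|\operatorname{Im}L_0|}{|L_0|}=o(1)\frac{|\operatorname{Im}L_0|}{|L_0|}.$$
Since $|\operatorname{Im}L_0|/|L_0|\le\pi U(u)$, we conclude that
$$|\arg R(-u)|\le\tfrac\pi2U(u),\qquad0<u\le u_1. \tag{19}$$

Consider in particular $u_0=2e^{-2}<u_1$, for which $w_*=2$ and $\operatorname{Im}L_0(-u_0)\to-\frac12$. The maximum of $u_0e^w-w^2/2$ over $w\le2$ occurs at a point $w_0<\frac12$, and equals $w_0-w_0^2/2<3/8$. The rest of the path contributes $O(1)$. So $|L_0(-u_0)|\le Ce^{3/(8s)}$, and
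$$U(u_0)\ge ce^{-3/(8s)}. \tag{20}$$

*Step 4: the curve.* Define
$$J(u)=\frac1\pi\int_{\Gamma\cap\{-\operatorname{Re}\tau\le u\}}|\log R|\,|d\tau|.$$
We claim that
$$J(u)\le\frac12\int_0^uU(v)\,dv\qquad\text{for all }u>0. \tag{21}$$
For $u\le u_1$ the left side vanishes. For $u_1\le u\le\frac12$, (15) and (16) give $J(u)\le Ce^{-0.4/s}$. Then (21) follows from (20), because $0.4>3/8$.

For larger $u$, regard $\Lambda=\log(2/|R|)$ as a function of $z$. By (17), it is positive and harmonic in $\operatorname{Re}z>0$. On the positive axis $R\ge\frac12$, so $\Lambda\le\log4$. Poisson's inequality gives
$$\frac1\pi\int_0^T\frac{T\Lambda(it)}{T^2+t^2}\,dt\le\log4,$$
and hence $\int_0^T|\log R|\,dt\le CT$ along $z=it$.

On the part of $\Gamma$ with $a\ge0$,
$$|z|=|W|^{1/2}e^a,\qquad\Big|\frac{d\tau}{dz}\Big|=\frac{2|W|^{1/2}|1+W|}{|1+2W|}\le2|W|^{1/2}.$$
By (15), $e^a\le2u$ on the range of integration for $J(u)$. Thus $J(u)\le Cu\log(2+u)$ for $u\ge\frac12$. By (14), the right side of (21) is then at least $(c/s)u\log(2+u)$. This proves (21).

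*Step 5: conclusion.* By (17), Cauchy's formula for $(\log R)'$ holds on $\partial D$, since the cross-cuts $\operatorname{Re}W=a$ contribute nothing as $a\to\infty$. In that formula substitute $(\tau-\zeta)^{-2}=\int_0^\infty xe^{-(\tau-\zeta)x}dx$. The bound on $J$ justifies Fubini's theorem. For $\tau>0$ we get
$$-(\log R)'(\tau)=\int_0^\infty xe^{-\tau x}\nu_1(x)\,dx,\qquad\nu_1(x)=\frac1{2\pi i}\int_{\partial D}e^{\zeta x}\log R(\zeta)\,d\zeta,$$
with $\partial D$ directed upwards. By conjugate symmetry $\nu_1$ is real, and
$$|\nu_1(x)|\le\frac1\pi\int_0^{u_1}e^{-ux}|\arg R(-u)|\,du+\int_0^\infty e^{-ux}dJ(u).$$
The first term is at most $\nu_0(x)/2$ by (19). So is the second, by (21) and integration by parts.

Hence $\nu_0+\nu_1\ge0$, and (9) shows that $-L'/L$ is completely monotone. This is equivalent to infinite divisibility ([5], Section XIII.7). □

## 3. Examples

### 3.1. Askey/Berg and piecewise power densities

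The Askey/Berg densities are proportional to $y^{\gamma-1}/\sum_{n\in\mathbb Z}y^ne^{-sn^2/2}$, and are DS when $2\gamma$ is an integer [7]. By Jacobi's triple product they are limits of functions $Cy^\alpha\prod_i(1+c_iy)^{-1}$ with $c_i>0$. They are therefore hyperbolically completely monotone, and so ID [3].

After scaling the median to one, Poisson summation gives
$$1/m(w)\propto1+2\sum_{j\ge1}(\pm1)^je^{-2\pi^2j^2/s}\cos(2\pi jw/s).$$
Their distance from $f_0$ is thus of order $e^{-2\pi^2/s}$.

The piecewise power densities (17) and (18) of [7] are not analytic. By Theorem 1, none of them is ID.

### 3.2. The Stieltjes class and a doubly symmetric counterpart

For $|\epsilon|\le1$, let
$$f_\epsilon(y)=f_0(y)\{1+\epsilon\sin(2\pi s^{-1}\log y)\},\qquad g_\epsilon(y)\propto f_0(y)\{1+\epsilon\cos(\pi s^{-1}\log y)\}.$$
Both lie in $\mathcal P_s$. The first is the Stieltjes class, and the second is DS.

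**Corollary 1.** *For every $s>0$, infinite divisibility of $f_\epsilon$ and of $g_\epsilon$ requires, respectively,*
$$|\epsilon|\le\frac1{\cosh(\pi^2/s)}\qquad\text{and}\qquad|\epsilon|\le\frac1{\cosh\{\pi^2/(2s)\}}.$$
*For $s\le s_0$ these conditions are also sufficient.*

*Proof.* Let $m(w)=1+\epsilon\cos(\omega w+\alpha)$, with $\omega>0$, $\alpha$ real and $\epsilon\ne0$. Its zeros satisfy $|\epsilon|\cosh(\omega\operatorname{Im}w)=1$. Also $\sup_S|m-1|=|\epsilon|\cosh(\pi\omega/2)$. If this supremum exceeds one, $m$ vanishes somewhere in $S$ and Theorem 1 applies. Otherwise Theorem 2 applies. □

For example, when $\sigma=1$ no Stieltjes density with $|\epsilon|>1.04\times10^{-4}$ is ID.

## 4. Further remarks

Let $m_j$ be the coefficient of $e^{i\pi jw/s}$ in the Fourier series of $m$. For $f\in\mathcal P_s$ and integer $n$, Gaussian integration gives
$$E(Y^n)=e^{n^2s/2}\,\frac{\sum_j(-1)^{jn}m_je^{-\pi^2j^2/(2s)}}{\sum_jm_je^{-\pi^2j^2/(2s)}}.$$
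The even moments are always those of $f_0$, and they identify $f_0$ among lognormals. So a DS density, for which $m_j=m_{-j}$, is moment-equivalent to a lognormal exactly when
$$\sum_{j=1,3,5,\dots}m_je^{-\pi^2j^2/(2s)}=0. \tag{22}$$
This fails for $g_\epsilon$ when $\epsilon\neq0$. The Remarks in Section 2 of [7] pass from the moments of $Y^2$ to those of $Y$, a step valid only for even orders.

We can now measure the room that infinite divisibility leaves.

**Theorem 3.** *Let $\Delta(s)$ be the supremum of the total variation distance from $f_0$ over ID densities satisfying (1) with $\delta=1$ and $\theta=e^{-s}$. Let $\Delta_*(s)$ be the supremum over those which also have the moments of $f_0$. Then*
$$\lim_{s\to0}s\log\Delta(s)=-\frac{\pi^2}2,\qquad\lim_{s\to0}s\log\Delta_*(s)=-\pi^2.$$
*The same limits hold for the distance $\operatorname{ess\,sup}|f/f_0-1|$.*

*Proof.* The second distance dominates the first. It is therefore enough to bound the second from above and the first from below.

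Fix $0<r<r'<\pi/2$. By (2), the $j$th Fourier coefficient of $\log m$ has modulus at most $(C_{r'}/s)e^{-\pi r'|j|/s}$. So $\log m$ differs from a constant by $o(1)$ on $|\operatorname{Im}w|\le r$. Since $m$ has mean one, $|m|\le2$ on that strip for small $s$. Hence
$$|m_j|\le2e^{-\pi r|j|/s}.$$
As $f/f_0=m/\int\varphi m$, this gives $|f/f_0-1|\le Ce^{-\pi r/s}$.

If (22) holds, then also $|m_1|\le Ce^{-4\pi^2/s}$, and the bound improves to $Ce^{-2\pi r/s}$. Letting $r\uparrow\pi/2$ proves both upper bounds.

For the lower bounds, take
$$m(w)=1+\epsilon_j\cos(j\pi w/s),\qquad\epsilon_j=1/\cosh\{j\pi^2/(2s)\},\qquad j=1,2.$$
Both densities are DS, and both are ID for $s\le s_0$ by Theorem 2. The second satisfies (22). Finally, $\int\varphi(w)|\cos(j\pi w/s)|\,dw\to2/\pi$, so $\frac12\int|f-f_0|\sim\epsilon_j/\pi$. □

We have not computed $s_0$. Whether the conditions of Corollary 1 remain sufficient for every $s$ is left open.
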